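# The Reach of Outcome Supervision: An Exact Coverage Law for Reasoning Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome supervision reveals the final answers of multi-step problems and hides the steps. Chen et al. (2026) argue that this admits shortcuts, and that out-of-distribution risk is governed by a semantic coverage. We determine that coverage exactly when the steps are $k$ unknown random permutations and training follows an arbitrary fixed list of templates. A *shortcut* is a proper subgroup of the free group on the steps that has rank at most $k$ and contains every template. We prove that shortcuts are the only obstruction to learning the steps. Without one, final answers determine all $k$ permutations uniquely with high probability, and recovery is stable under adversarial errors. For every curriculum we then prove a zero–one law. When a small fraction of the answers is missing, a new template can be solved with accuracy close to one if it lies in an explicit closure of the curriculum. Otherwise every learner's accuracy tends to zero. The law also decides exactly which process checks remove all shortcuts.

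## 1 Introduction

A model can answer every training problem correctly without learning the steps from which those problems are built. Chen et al. (2026) attribute this to a shortcut that screens off the causal mechanism. They bound out-of-distribution (OOD) risk from below in terms of a semantic coverage $\eta$, and they describe process supervision as a filter that excludes shortcuts.

Their analysis takes the shortcut as given, which leaves the main questions open. Which training sets admit a shortcut? What is $\eta$ for a given training set? If there is no shortcut, do outcomes identify the mechanism?

We answer these questions for compositions of random invertible skills. Consider two skills $a,b$ acting on $n$ states. The answers to the templates $aa$ and $bb$ contain all but $o(n)$ of the roughly $2n\log n$ nats that describe the skills. Yet if one percent of these answers is missing at random, no learner can perform the step $a$ on a positive fraction of the states. Adding the template $ab$ makes both skills recoverable, although no product of the templates and their inverses equals a single step. So neither counting information nor recombining templates gives the right criterion.

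Our contributions are as follows.

- **The Identification Theorem.** If no proper subgroup of rank at most $k$ contains the templates, then the outcomes determine the skills exactly and stably. No step label is needed.
- **The Semantic Coverage Law.** The learnable templates are exactly those in the smallest subgroup of minimal rank that contains the curriculum. The optimal OOD risk tends to $1-\eta$, where $\eta$ is the test probability of this subgroup.
- **A Criterion for Process Supervision.** A family of verifiers removes all shortcuts exactly when the segments they check have no common shortcut. If one remains, only an exponentially small fraction of long problems is covered.

## 2 Related Work

### 2.1 Outcome vs. Process Supervision

Lightman et al. (2023) found an empirical advantage for process rewards. Jia et al. (2025) showed that, for additive rewards and under coverage assumptions, outcomes are statistically as useful as step rewards up to polynomial factors in the horizon. Barzilai et al. (2026) analyze when outcome-level training induces correct steps. We ask what any learner can infer about hidden steps from a given curriculum.

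### 2.2 Compositional Generalization

Compositions of hidden permutations are an established model of multi-step reasoning (Wang et al., 2025). Abedsoltan et al. (2025) prove generalization across tasks when intermediate steps are shown. Kong et al. (2026) give sufficient conditions for identifying reusable modules from reasoning traces. Our criterion uses final answers only, and it is necessary and sufficient for each test template.

### 2.3 Words in Random Permutations

The closest result is due to Shomroni (2026), who proved a conjecture of Alekseev et al. (2025). He showed that the values of fixed words in random permutations have joint entropy $r\log n!-O(\sqrt n\log^2n)$, where $r$ is the least rank of a subgroup containing the words. Even when $r=k$, this allows $\exp(\sqrt n\log^2 n)$ unrelated mechanisms with the same outcomes. It gives the same estimate for both curricula in the introduction. We determine which functions of the mechanism can be recovered. To our knowledge, both the uniqueness theorem and the zero–one law are new.

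Our Proposition 2 is an erasure version of Shomroni's entropy bound, and like his work it uses optimal partitions of a polymatroid. Its proof also draws on the $f$-invariant of Bowen (2010), the cavity method of Aizenman et al. (2003), pinning (Montanari, 2008), and invariant edge orders (Mineyev, 2012). Comparing the local deformations of two solutions is an idea familiar from generic global rigidity (Connelly, 2005). The external theorems we use are stated where they are needed.

## 3 Preliminaries and Problem Formulation

### 3.1 The Data Generating Process

Let $F$ be the free group on $a_1,\dots,a_k$. Let $T$ be its Cayley tree, with edges $u\to ua_j$, and let $B_R$ be the ball of radius $R$ about $1$.

**Definition 1 (Mechanisms and Outcomes).** A *mechanism* is a tuple $f\in S_n^k$, viewed as a homomorphism $F\to S_n$. Permutations act on the right. A *template* is an element $u\in F$, and its answer on the state $x\in[n]$ is $xf(u)$. A *curriculum* is a list $W=(w_1,\dots,w_m)$ of nontrivial templates, of total length $L$. Its *outcome table* is
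$$Y_f(x,i)=xf(w_i),\qquad (x,i)\in[n]\times[m].$$

We write $\operatorname{dist}$ for the fraction of entries in which two tables, or two mechanisms, differ. In the *$\delta$-blanked table*, each entry is hidden independently with probability $\delta$. This is what a learner sees from a Poisson number of uniform examples with mean $mn\log(1/\delta)$.

**Assumption 1 (Random Skills).** The mechanism is uniform on $S_n^k$. The number $k$ and the curriculum are fixed, and $n\to\infty$.

Constants $c,C>0$ may change from line to line and never depend on $n$. The letter $H$ denotes Shannon entropy.

A state $x$ is *$R$-regular* if $u\mapsto xf(u)$ is injective on $B_R$. For fixed $u\ne1$, exposing the path step by step gives $\Pr[xf(u)=x]=O(1/n)$. Hence the expected number of states that are not $R$-regular is $O(1)$.

### 3.2 Shortcuts and Semantic Coverage

**Definition 2 (Shortcut).** A *shortcut* for $W$ is a proper subgroup of $F$ that contains $W$ and has rank at most $k$. If there is none, $W$ is *shortcut-free*.

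A basis of a shortcut is a library of at most $k$ compound moves. It solves all training problems but cannot express every individual step.

**Definition 3 (Closure and Coverage).** Let $r$ be the least rank of a subgroup containing $W$. The *closure* $\operatorname{cl}(W)$ is the intersection of all subgroups of rank $r$ that contain $W$. The *semantic coverage* of a test distribution $\mu$ on $F$ is $\eta=\mu(\operatorname{cl}(W))$.

There are finitely many such subgroups, and they can be listed from the quotients of the Stallings graph of $\langle W\rangle$ (Takahasi, 1951; Stallings, 1983). They are closed under intersection (Jaikin-Zapirain, 2024, Corollary 1.5). Thus $\operatorname{cl}(W)$ has rank $r$, and $W$ is shortcut-free as a curriculum in $\operatorname{cl}(W)$. Also, $\operatorname{cl}(W)=F$ exactly when $W$ is shortcut-free in $F$.

**Fact 1** (Shomroni, 2026, Theorems 3.42 and 3.43). *Let $b_1,\dots,b_r$ be a basis of a subgroup that lies in no subgroup of smaller rank. Then $\sigma=(f(b_1),\dots,f(b_r))$ has entropy $r\log n!-o(n)$. It can be coupled with a uniform $\tilde\sigma\in S_n^r$ so that $\mathbb E\operatorname{dist}(\sigma,\tilde\sigma)\to0$.*

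### 3.3 Strands and Circuits

We next describe the sets of answers that a local change of the mechanism can alter.

A *strand* is a pair $(u,i)\in\Sigma=F\times[m]$. It runs along the geodesic of $T$ from its *base* $u$ to its *end* $uw_i$. For $\varphi:F\to\mathbb Q$, put
$$d\varphi(u\to ua_j)=\varphi(ua_j)-\varphi(u),\qquad \partial\varphi(u,i)=\varphi(uw_i)-\varphi(u).$$

**Definition 4 (Circuits).** Let $\mathcal C=\{\partial\varphi: d\varphi\text{ has finite support}\}$. A *circuit* is a minimal nonempty support of an element of $\mathcal C$. An *$f$-circuit* is the image of a circuit under a map $(u,i)\mapsto(xf(u),i)$ that is injective on it.

By elimination, every element of $\mathcal C$ is a sum of elements supported on circuits inside its own support. Every circuit is the support of $\partial\varphi$ for some $\{0,1\}$-valued $\varphi$ with finitely supported $d\varphi$: replace $\varphi$ by the indicator of a suitable level set.

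For an edge $e$, let $1_e$ be the indicator of the vertices on its head side, and put $M(s,e)=\partial1_e(s)$. Then $M(\cdot,e)\in\mathcal C$ is supported on the at most $L$ strands that cross $e$. If $\partial\varphi=0$, write $\varphi(s)$ for the common value of $\varphi$ at the two ends of $s$, and put
$$\theta^\varphi_e(s)=\varphi(s)M(s,e).$$

Let $U\subset F$ consist of $1$, the elements $w_i^{\pm1}$, and all $u^{-1}v$ such that $u$ and $v$ are bases of strands in a common circuit of size at most $L$.

**Proposition 1 (Structure).** *Let $W$ be shortcut-free.*

*(a) For each $q$, there are finitely many circuits of size at most $q$ up to left translation. In particular, $U$ is finite.*

*(b) The set $U$ generates $F$. The identity is the only bijection $\kappa$ of $F$ such that $\kappa(1)=1$, $\kappa(uU)=\kappa(u)U$ and $\kappa(uw_i)=\kappa(u)w_i$ for all $u,i$.*

*(c) If $\partial\varphi=0$ and $\theta^\varphi_e\in\mathcal C$ for every edge $e$, then $\varphi$ is constant.*

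*(d) The edges of $T$ have a total order, invariant under a finite-index subgroup, with the following property. If a finite set $S\subset\Sigma$ contains no circuit, then the ends of any edge are joined by a path made of smaller edges and strands outside $S$.*

In (d), a strand counts as a single link between its base and its end.

**Proposition 2 (Erasures).** *Let $W$ be shortcut-free and $q\ge1$. There is $C$ such that the following holds for each fixed $\varepsilon\in(0,1/2]$. Let $g$ be a uniform mechanism, and let $\Omega$ contain each entry independently with probability $\varepsilon$. Obtain $\Omega_g$ from $\Omega$ by removing all $g$-circuits of size at most $q$ that are contained in $\Omega$. Let $O$ be the table $Y_g$ with $\Omega_g$ blanked. Then*
$$H(O)\ge(k-C\varepsilon^q-o(1))\,n\log n.$$

These propositions are proved in Appendices A and B.

## 4 Theoretical Derivations and Proofs

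We prove (1) identification in the absence of shortcuts, (2) the coverage law for arbitrary curricula, and (3) the criterion for process supervision.

### 4.1 Theorem 1: The Identification Theorem

The idea is that the outcome table reveals its own circuits. Erasing circuits loses information, and erasing other sparse sets loses almost none. Two mechanisms with the same outcomes must therefore have nearly the same circuits, and the circuits determine the steps.

**Theorem 1 (Identification from Outcomes).** *Let $W$ be shortcut-free.*

*(a) For each $\gamma\in(0,1)$ there is $C$ with the following property. For every $\delta>0$ and every sequence of couplings of two uniform mechanisms $f,g$,*
$$\mathbb E\operatorname{dist}(Y_f,Y_g)\le\delta\quad\Longrightarrow\quad \mathbb E\operatorname{dist}(f,g)\le C\delta^\gamma+o(1).$$

*(b) With probability tending to one, $f$ is the only mechanism in $S_n^k$ with outcome table $Y_f$.*

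*Proof.* **Step 1: Erased circuits lower the entropy.** Let $\Omega'$ be a random set of entries, coupled with $f$ in any way. Let $N$ count the $f$-circuits of size at most $L$ inside $\Omega'$, and let $O'$ be $Y_f$ with $\Omega'$ blanked. We claim that
$$H(O')\le kn\log n-c\,\mathbb E[N]\log n+O(n).\tag{1}$$

By Proposition 1(a), only finitely many circuits $\beta$ of size at most $L$ have a strand based at $1$. For each, fix a $\{0,1\}$-valued $\varphi$ with $d\varphi$ finitely supported and $\operatorname{supp}\partial\varphi=\beta$. Choose $R$ so that $B_R$ contains all the edges in these supports and the path of every strand that crosses one of them.

Discard irregular states, take the most frequent $\beta$, and select greedily. This gives $R$-regular states $x_1<\dots<x_t$ with disjoint balls $x_lf(B_R)$, such that the copy of $\beta$ at each $x_l$ lies in $\Omega'$. Moreover, $\mathbb Et\ge c\,\mathbb EN-O(1)$.

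For $\pi\in S_t$, define a mechanism $f^\pi$ as follows. For every edge $u\to ua_j$ of $B_R$ and every $l$, the skill $a_j$ sends
$$x_{\pi^{\varphi(u)}(l)}f(u)\quad\text{to}\quad x_{\pi^{\varphi(ua_j)}(l)}f(ua_j).$$
All other values are those of $f$. Only copies of edges in $\operatorname{supp}d\varphi$ change, and the $t!$ mechanisms $f^\pi$ are distinct.

A computation of $w_i$ that uses a changed edge is a copy of a strand $(u,i)$ inside one of the balls. If $\varphi(u)=\varphi(uw_i)$, its answer is unchanged. Otherwise $(u,i)\in\beta$, and the entry is blank. So all the $f^\pi$ give the same table off $\Omega'$.

The data $(\Omega',\beta,\{x_l\})$ take $e^{O(n)}$ values. Given these data, $O'$ takes at most $(n!)^k/t!$ values. Since $\log t!\ge t\log n-n$, we obtain (1).

**Step 2: Few circuits are foreign.** Fix $q$ with $1-L/q\ge\gamma$, and put $\varepsilon=\delta^{1/q}$. We may assume $\varepsilon\le1/2$. Take $\Omega$ as in Proposition 2, independent of $(f,g)$, and apply Step 1 with $\Omega'=\Omega_g$.

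The tables $O$ and $O'$ differ in at most $\delta mn$ entries on average. Hence $H(O)\le H(O')+\delta mn\log n+O(n)$. Proposition 2 and (1) now give
$$\mathbb EN\le C\delta n+o(n).\tag{2}$$

Call an $f$-circuit $\beta$ of size at most $L$ *foreign* if it contains no $g$-circuit. Only boundedly many other entries share a $g$-circuit of size at most $q$ with an entry of $\beta$. If $\beta$ is foreign, lies in $\Omega$, and none of those other entries lies in $\Omega$, then $\beta\subset\Omega_g$. Given $(f,g)$, this has probability at least $c\varepsilon^L$.

By (2), the expected number of foreign $f$-circuits is at most $C\delta^\gamma n+o(n)$. The same holds with $f$ and $g$ exchanged.

**Step 3: The circuits agree.** Let $\beta$ be an $f$-circuit of size at most $L$ whose states are $R$-regular, for a large constant $R$. If $\beta$ is not foreign, it contains a $g$-circuit $\beta'$. If $\beta'$ is not foreign, it contains an $f$-circuit $\beta''$. By regularity, the inclusion $\beta''\subset\beta$ lifts to an inclusion of circuits in $\Sigma$. Minimality gives $\beta''=\beta'=\beta$.

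Each entry lies in boundedly many circuits of size at most $L$. So on average at most $C\delta^\gamma n+o(n)$ such circuits belong to only one of $f$ and $g$.

Call a state $y$ *good* if $yf(U)=yg(U)$ and $yf(w_i)=yg(w_i)$ for all $i$. For regular $y$, the set $yf(U)$ is determined by the states $yf(w_i^{\pm1})$ and the $f$-circuits of size at most $L$ through $y$. Thus the expected number of states that are not good is at most $C\delta^\gamma n+o(n)$.

**Step 4: The skills agree.** We claim that some $R$ has the following property. If $x$ is $R$-regular for both mechanisms and all of $xf(B_R)$ is good, then $xf(a_j)=xg(a_j)$ for every $j$.

Otherwise take counterexamples with $R\to\infty$. Since $U$ generates $F$, for each $u$ and all large $R$ there is a unique $\kappa_R(u)$, of $U$-length at most that of $u$, with $xf(u)=xg(\kappa_R(u))$. Pass to a pointwise limit $\kappa$ along a subsequence. It is injective, fixes $1$, and satisfies $\kappa(uU)=\kappa(u)U$ and $\kappa(uw_i)=\kappa(u)w_i$. Its image is closed under right multiplication by $U$, so it is a bijection. By Proposition 1(b) it is the identity, a contradiction.

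The claim and Step 3 prove (a).

**Step 5: From approximate to exact recovery.** Draw $g$ uniformly among the mechanisms with $Y_g=Y_f$. Then $g$ is uniform on $S_n^k$, and (a) gives $\operatorname{dist}(f,g)\to0$ in probability. It suffices to prove $\Pr[g=f]\to1$.

For $x\in[n]$, put $\varphi_x(u)=xf(u)g(u)^{-1}\in[n]\subset\mathbb Q$. Then $\partial\varphi_x=0$. Also, $d\varphi_x(u\to ua_j)\ne0$ exactly when $f(a_j)$ and $g(a_j)$ differ at $xf(u)$. Write $\theta_e$ for $\theta_e^{\varphi_x}$, and call $e$ *charged for $x$* if $\theta_e\notin\mathcal C$. Charged edges have three properties.

- If $\varphi_x$ is constant within distance $L$ of $e$, then $\theta_e$ is a multiple of $M(\cdot,e)$, so $e$ is not charged.
- The signed sum of $\theta_e$ over the edges at a vertex $v$ equals $\varphi_x(v)\,\partial1_{\{v\}}\in\mathcal C$. So no vertex meets exactly one charged edge.
- A path of charged edges whose inner vertices meet no other charged edge has bounded length. Indeed, the previous identity gives $\theta_e\pm\theta_{e'}\in\mathcal C$ for its first and last edges. If the path is long, Proposition 1(a) shows that no circuit of size at most $2L$ meets both supports. Decomposing into circuits then gives $\theta_e\in\mathcal C$, which is false.

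Let $\Gamma$ be the graph with edges $y\to yf(a_j)$. Each map $u\mapsto xf(u)$ is a covering of a component of $\Gamma$ by $T$. Let $\Gamma'$ be the union, over all $x$, of the images of the edges charged for $x$.

If $f\ne g$, then $\Gamma'$ is nonempty by Proposition 1(c). It has at most $Cn\operatorname{dist}(f,g)$ vertices and minimum degree at least two. A non-backtracking walk through vertices of degree two in $\Gamma'$ lifts to a path as in the third property, so it has bounded length. Hence $\Gamma'$ has at least $1+c$ times as many edges as vertices.

The expected number of $v$-element sets that span at least $(1+c)v$ edges of $\Gamma$ is at most
$$\binom nv2^{kv}(v/n)^{(1+c)v}\le\big(3\cdot2^k(v/n)^c\big)^v.$$
For small $c'>0$, the sum over $1\le v\le c'n$ is $o(1)$. Therefore $\Pr[g\ne f]\to0$. ∎

### 4.2 Theorem 2: The Semantic Coverage Law

We now allow any curriculum. A learner receives a table and must predict $xf(u)$ for a uniform state $x$. It may use unlimited computation.

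**Theorem 2 (Zero–One Law).** *Let $W$ be any curriculum and let $u\in F$.*

*(a) Suppose $u\in\operatorname{cl}(W)$ and $\gamma\in(0,1)$. There is $C$ such that, for every $\delta>0$, some learner has error at most $C\delta^\gamma+o(1)$. This holds even if an adversary who sees $f$ blanks or corrupts an expected fraction $\delta$ of the table.*

*(b) Suppose $u\notin\operatorname{cl}(W)$. For every $\delta>0$, every learner has accuracy $o(1)$ from the $\delta$-blanked table.*

*Consequently, let $\mathrm{Risk}_{n,\delta}$ be the optimal error from the $\delta$-blanked table on test templates drawn from $\mu$. Then*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\mathrm{Risk}_{n,\delta}=\lim_{\delta\to0}\limsup_{n\to\infty}\mathrm{Risk}_{n,\delta}=1-\eta.$$

*Proof.* Fix a basis $b_1,\dots,b_r$ of $\operatorname{cl}(W)$. Write each $w_i$ as a reduced word in this basis, and let $\sigma$ be as in Fact 1.

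**Step 1: Templates inside the closure.** Fix an adversary, and draw $g$ from the posterior law of $f$ given the received table. Then $g$ is uniform and $\mathbb E\operatorname{dist}(Y_f,Y_g)\le2\delta$.

By Fact 1, the restrictions of $f$ and $g$ to $\operatorname{cl}(W)$ can be coupled with uniform elements of $S_n^r$ at expected distance $o(1)$. Apply Theorem 1(a) to these two elements, in the free group $\operatorname{cl}(W)$. Since $u$ is a fixed word in the $b_j$, the prediction $xg(u)$ has error at most $C\delta^\gamma+o(1)$.

This holds for every sequence of adversaries. For each $n$ the adversaries form a compact convex set, so the minimax theorem gives one randomized learner that works against all of them. This proves (a).

**Step 2: Repeated runs share their information.** Let $u\notin\operatorname{cl}(W)$. Suppose that a learner, which we may take to be deterministic, has accuracy at least $\alpha>0$ for infinitely many $n$.

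Run it $\nu$ times on the same $f$ with independent blank patterns, where $\nu$ is a constant chosen below. Let $X$ be the set of states on which every run is correct. Jensen's inequality gives $\mathbb E|X|\ge\alpha^\nu n$. Put
$$Z=\{(x,xf(u)):x\in X\}.$$

Let $A_l\subset[n]\times[r]$ be the set of entries of $\sigma$ used to compute the visible outcomes of run $l$. Let $\mathcal S$ record the blank patterns, the sets $A_l$, and $X$. It takes $e^{O(n)}$ values, so $H(\sigma\mid\mathcal S)=rn\log n-O(n)$. Each entry has entropy at most $\log n$. Hence, for any set $A$ determined by $\mathcal S$,
$$H(\sigma_A\mid\mathcal S)=\mathbb E|A|\log n+O(n).\tag{3}$$

Call such a set *sufficient* if $H(Z\mid\mathcal S,\sigma_A)=O(n)$. Each $A_l$ is sufficient. If $A$ and $A'$ are sufficient, submodularity and (3) give
$$\begin{aligned}H(Z,\sigma_{A\cap A'}\mid\mathcal S)&\le H(Z,\sigma_A\mid\mathcal S)+H(Z,\sigma_{A'}\mid\mathcal S)-H(\sigma_{A\cup A'}\mid\mathcal S)\\&=\mathbb E|A\cap A'|\log n+O(n).\end{aligned}$$
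By (3) again, $A\cap A'$ is sufficient.

Let $\Gamma$ be the edge-labeled graph on $[n]$ formed by the entries of $\sigma$ in $\bigcap_lA_l$. We have shown that
$$H(Z\mid\Gamma)=O(n).\tag{4}$$

**Step 3: The shared graph has small components.** Condition on $f$, and let $L'$ be the total length of $W$ in the basis $b_j$. Each entry of $\sigma$ is used by at most $L'$ outcomes, and each outcome uses at most $L'$ entries.

An entry therefore lies in $A_l$ with probability at most $1-\delta^{L'}$. Among any $s$ entries, at least $s/L'^2$ are used by pairwise disjoint sets of outcomes. So the expected number of simple paths of length $s$ in $\Gamma$ from a given state is at most
$$(2r)^s(1-\delta^{L'})^{\nu s/L'^2}.$$
Choose $\nu$ so that this is at most $2^{-s}$. Then choose $s_0$ so that, on average, at most $\alpha^\nu n/4$ states lie in components of size greater than $s_0$.

If $x$ and $xf(u)$ lie in the same component of size at most $s_0$, then $xf(u)=xf(v)$ for one of finitely many $v\in\operatorname{cl}(W)$. Since $u\ne v$, this happens for $O(1)$ states on average. Thus, on average, at least $\alpha^\nu n/2-O(1)$ pairs in $Z$ join two distinct components of size at most $s_0$.

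**Step 4: Symmetry gives a contradiction.** Select greedily, and then keep the most frequent isomorphism type. We obtain a subset $Z'=\{(x_l,y_l):l\le t\}$ of $Z$, with $\mathbb Et\ge cn$, such that:

- the $2t$ states lie in distinct components of $\Gamma$;
- the components of the $y_l$, rooted at $y_l$, are isomorphic as labeled graphs.

The construction of $\Gamma$ commutes with relabeling the states. So, given $\Gamma$, the law of $f$ is invariant under conjugation by automorphisms of $\Gamma$. For any fixed list with the two properties above, these automorphisms permute the $y_l$ arbitrarily while fixing every $x_l$. Hence
$$\Pr[x_lf(u)=y_l\text{ for all }l\mid\Gamma]\le1/t!.$$
It follows that $H(Z'\mid\Gamma)\ge\mathbb E\log t!\ge cn\log n-n$. But $Z'$ is a subset of $Z$, so (4) gives $H(Z'\mid\Gamma)=O(n)$. This contradiction proves (b).

The formula for the risk follows by dominated convergence. ∎

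**Implication.** Multiplying the number of examples by a constant lowers $\delta$. This drives down the error inside the closure and leaves the limiting accuracy outside it at zero.

### 4.3 Theorem 3: Process Supervision as a Filter

A *verifier* cuts each training template into consecutive segments and reveals the states at the cuts. Every prefix acts bijectively, so this amounts to revealing the outcome table of the segments. We apply the blanking model to that table.

**Theorem 3 (Exact Filtering Criterion).** *Let $W'$ list the nontrivial segments checked by a finite family of verifiers.*

*(a) The coverage is one for every test distribution if and only if no proper subgroup of rank at most $k$ contains $W'$.*

*(b) If such a subgroup exists and $k\ge2$, then at most a fraction $Ce^{-c\ell}$ of the $k^\ell$ positive templates of length $\ell$ is covered.*

*Proof.* Part (a) is Theorem 2 for the curriculum $W'$.

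For (b), $\operatorname{cl}(W')$ is proper and has rank at most $k$. By the Schreier index formula, it has infinite index. Let its Stallings graph have $v$ vertices.

From every vertex, some positive word of length at most $v$ cannot be read. Otherwise the vertices reachable by positive words would form a finite set that each $a_j$ maps injectively into itself. The graph would then be a finite cover, and the index would be finite.

A random positive word of length $\ell$ can therefore be read with probability at most $(1-k^{-v})^{\lfloor\ell/v\rfloor}$. ∎

**Remark (Learned and Heterogeneous Verifiers).** A verifier trained only on the blanked outcome table cannot enlarge the coverage, because Theorem 2(b) applies to the combined system. Independent checks can enlarge it, but different blind spots are not enough. On the template $a^4b^4$, one verifier may check the segments $a$ and $b^4$, and another the segments $a^4$ and $b^2$. Their closures are incomparable, yet they share the shortcut $\langle a,b^2\rangle$.

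## 5 Examples and Discussion

### 5.1 Worked Curricula

| Skills | Curriculum | Outcome entropy, up to $o(n)$ | Closure |
|---|---|---|---|
| $a,b$ | $ab,\ abab$ | $\log n!$ | $\langle ab\rangle$ |
| $a,b$ | $aa,\ bb$ | $2\log n!$ | $\langle a^2,b^2\rangle$ |
| $a,b$ | $ab,\ ba$ | $2\log n!$ | $\langle ab,ba\rangle$ |
| $a,b$ | $aa,\ bb,\ ab$ | $2\log n!$ | $F$ |
| $a,b,c$ | $a,\ b,\ c^{-1}ac,\ c^{-1}bc$ | $3\log n!$ | $F$ |

In the fourth row, the templates generate the subgroup of words of even length. It has index two and rank three, so there is no shortcut. In the fifth row, the Stallings graph has two vertices and rank four, and its only proper folded quotient represents $F$. Recovering $c$ there means aligning two copies of a random labeled graph.

### 5.2 Discussion: A Consistency Check

Let $\alpha$ be an automorphism of $F$ that fixes every template in $W$. Then $f$ and $f\circ\alpha$ are both uniform and have the same outcomes. Theorem 2(a) forces $\alpha$ to fix all of $\operatorname{cl}(W)$.

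So every finite subset of the fixed subgroup of $\alpha$ lies in a subgroup of it of rank at most $k$. Hence the fixed subgroup itself has rank at most $k$. This recovers the theorem of Bestvina and Handel (1992).

## 6 Conclusion

For random invertible skills, outcome supervision stably identifies the causal mechanism exactly when the curriculum admits no shortcut. For every curriculum, the learnable problems form a computable subgroup, and the limiting OOD risk is the test mass outside it. New templates and process checks extend the set of learnable problems exactly when they enlarge that subgroup.

## Limitations

**Model scope.** The skills are independent uniform permutations, and the curriculum is fixed as $n$ grows. Non-invertible skills and growing templates are not covered. We report no experiments.

**Computation.** The positive results use posterior sampling. They do not show that gradient training, or any efficient algorithm, finds the mechanism.

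**Complete noiseless tables.** Theorem 2(b) needs $\delta>0$. A complete table can leak more: $f(a)^2$ determines $f(a)$ on its long odd cycles with high probability. We do not classify this leakage when a shortcut exists.

## Appendix A: Proof of Proposition 1

### A.1 Cited Tools

Fix a bi-invariant total order on $F$. Let $D$ be the Malcev–Neumann division ring of rational-coefficient series on $F$ whose supports contain no infinite increasing sequence.

Regard $\lambda\in D^m$ as a function on $\Sigma$, and elements of $D^k$ as functions on edges. The map
$$(\lambda M)(e)=\sum_s\lambda(s)M(s,e)$$
is right multiplication by an $m\times k$ matrix over $\mathbb QF$, the Fox Jacobian of $W$. We use four results.

- **(T1)** The rank of a matrix over the rational group ring of a free group is the same over every Malcev–Neumann ring of that group, and over Linnell's division ring (Lewin, 1974; Linnell, 1993).
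- **(T2)** The rank of the Fox Jacobian of $W$ equals the least rank of a subgroup containing $W$ (Jaikin-Zapirain, 2024, Theorem 1.1 and Corollaries 1.2 and 1.5).
- **(T3)** If $M$ has rank $k$, there are a finite-index subgroup $F'$ and a homomorphism $\psi:F'\to\mathbb R$ such that $M$, as a map of free $\mathbb QF'$-modules, becomes surjective over the Novikov ring $\mathcal N$. This ring consists of the series on $F'$ with finitely many terms above each level of $\psi$ (Kielak, 2020, Theorem 5.2, in degree zero).
- **(T4)** A cobounded quasi-action on a regular tree of finite valence at least three is quasiconjugate to an isometric action on a tree of bounded valence (Mosher et al., 2003, Theorem 1).

Since $W$ is shortcut-free, (T2) shows that $M:D^m\to D^k$ is surjective. Let $\mathcal R$ be its kernel. We write $\langle\cdot,\cdot\rangle$ for the sum of pointwise products whenever that sum has finitely many nonzero terms.

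### A.2 The Proof

**Step 1: Relations do not split.** *Suppose $W\subset J\le F$, and $1_J\lambda\in\mathcal R$ for every $\lambda\in\mathcal R$, where $1_J$ restricts to strands based in $J$. Then $J=F$.*

Choose a basis of $J$. Let $J'$ be generated by the finitely many basis elements that occur in $W$, and let $M'$ be the Fox Jacobian of $W$ in $J'$.

For one of these basis elements $b$, let $\chi:J\to\{0,1\}$ indicate the head side of the edge $1\to b$ in the Cayley tree of $J$. Extend $\chi$ to $F$ by $\chi(vt)=\chi(v)$, for $v\in J$ and $t$ in a right transversal containing $1$.

The edges of $T$ crossed by strands based in $J$ form finitely many $J$-orbits. On each orbit $d\chi$ has finite support, because for fixed $v_1,v_2\in J$ only finitely many $v\in J$ have $\chi(vv_1)\ne\chi(vv_2)$. So for $\lambda\in\mathcal R$ we may exchange finite sums:
$$\langle1_J\lambda,\partial\chi\rangle=\langle(1_J\lambda)M,d\chi\rangle=0.$$

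The left side is the coefficient of $1$ in the $b$-coordinate of $\lambda M'$. Since $\mathcal R$ is invariant under left translation, $\lambda M'=0$ for every $\lambda\in\mathcal R$. Thus $\operatorname{rank}M'\le k$. By (T2), $W$ lies in a subgroup of $J'$ of rank at most $k$. That subgroup must be $F$.

**Step 2: Proof of (c).** Let $\Phi$ be the set of functions $\varphi$ with $\partial\varphi=0$ such that the pointwise product $\varphi\lambda$ lies in $\mathcal R$ for every $\lambda\in\mathcal R$. It is an algebra that contains the constants and is invariant under left translation.

Hence $J=\{u:\varphi(u)=\varphi(1)\text{ for all }\varphi\in\Phi\}$ is a subgroup containing $W$. On any finite subset of $F$, interpolation shows that $1_J$ agrees with an element of $\Phi$. Each equation defining $\mathcal R$ involves finitely many strands, so $1_J\mathcal R\subset\mathcal R$. Step 1 gives $J=F$. Therefore *$\Phi$ consists of the constants.*

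Every element of $\mathcal C$ is orthogonal to $\mathcal R$, and $((\varphi\lambda)M)(e)=\langle\lambda,\theta_e^\varphi\rangle$. So the hypothesis of (c) puts $\varphi$ in $\Phi$. This proves (c).

**Step 3: A finitely supported $\theta$ orthogonal to $\mathcal R$ lies in $\mathcal C$.** For $\lambda\in\mathcal R$ and an edge $e$, let $\lambda^e$ be the restriction of $\lambda$ to strands based on the head side of $e$. The chain $\lambda^eM$ is supported near $e$, so it is finite. Subtracting the boundary of $\lambda M=0$, multiplied by $1_e$, shows that the boundary of $\lambda^eM$ is
$$-\sum_s\lambda(s)M(s,e)\,[\text{end of }s].\tag{5}$$

Let $I$ be the $\mathbb Q$-span of all the chains $\lambda^eM$ and all $\mu M$ with $\mu$ finitely supported. Every linear functional on finite chains of $T$ has the form $d\varphi$. If $d\varphi$ vanishes on $I$, then $\partial\varphi=0$, and (5) gives $\varphi\in\Phi$. So $d\varphi=0$, and $I$ contains every finite chain.

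Define a functional $\xi$ on finite chains by $\xi(\lambda M)=\langle\lambda,\theta\rangle$. It is well defined because $M$ is surjective and $\theta\perp\mathcal R$. Writing $\xi=d\varphi$, we have $\partial\varphi=\theta$. It remains to show that $\xi$ has finite support.

Write the edge $e_j=(1\to a_j)$ as a finite sum $\mu M+\sum_l\lambda_l^{e'_l}M$, with $\mu$ finitely supported and $\lambda_l\in\mathcal R$. For all but finitely many $u$, the support of $u\mu$ misses that of $\theta$, and no edge $ue'_l$ separates two bases in $\operatorname{supp}\theta$. For such $u$, each $\langle u\lambda_l^{e'_l},\theta\rangle$ equals either $0$ or $\langle u\lambda_l,\theta\rangle=0$. Hence $\xi(ue_j)=0$.

**Step 4: Proof of (a).** Let the rows of a matrix $\Lambda$ form a $D$-basis of $\mathcal R$. Attach to the strand $(u,i)$ the column vector $\Lambda_{\cdot i}u^{-1}$. By Step 3 and the translation invariance of $\mathcal R$, the space $\mathcal C$ consists exactly of the finite $\mathbb Q$-linear dependencies among these vectors.

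The *lead* of a nonzero vector is the largest group element that occurs in it. A finite-dimensional $\mathbb Q$-space of vectors has finitely many leads.

Take the dependency supported on a circuit. Suppose the circuit is partitioned into at least two blocks, each a translate $v\beta$ of a set $\beta$ from some finite list. By minimality, the partial sum over each block is nonzero. These sums add to zero, so two of them have the same lead.

The lead for a block $v\beta$ is $zv^{-1}$, with $z$ in a finite set depending only on $\beta$. So these two blocks $v\beta$ and $v'\beta'$ have $v^{-1}v'$ in a finite set. Their union is again a translate of a set from a finite list. Starting from single strands, at most $q-1$ such mergers prove (a).

**Step 5: Proof of (b).** Put $J=\langle U\rangle$. Each $M(\cdot,e)$ is a sum of elements of $\mathcal C$ supported on circuits of size at most $L$. The bases of such a circuit lie in one left coset of $J$. So for $\lambda\in\mathcal R$, the restriction $1_J\lambda$ is orthogonal to every $M(\cdot,e)$. Step 1 gives $J=F$.

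If $k=1$, then $\langle W\rangle=F$ and the second assertion is immediate. Let $k\ge2$. Let $G$ be the group of bijections of $F$ that satisfy $\kappa(uU)=\kappa(u)U$ and $\kappa(uw_i)=\kappa(u)w_i$. It contains $F$, acting by left translation, and $G=FK$, where $K$ is the stabilizer of $1$.

The group $G$ acts isometrically on the Cayley graph of $(F,U)$, which is quasi-isometric to $T$. By (T4), this action is quasiconjugate to an action on a tree $T'$. After subdividing, there are no inversions. The group $K$ has bounded orbits, so it fixes a nonempty subtree $X$, which we take to be its full fixed set. Nontrivial elements of $F$ have unbounded orbits, so $F$ acts freely.

Since $G=FK$, the stabilizer in $G$ of each vertex of $X$ is exactly $K$. Let $J_1=\{u\in F:uKu^{-1}=K\}$. This subgroup preserves $X$, and if $v$ and $uv$ both lie in $X$, then $u\in J_1$. So $X/J_1$ embeds as a connected subgraph of $T'/F$. Hence $J_1$ is a free factor of $F$.

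An element of $G$ fixes $1$ exactly when it fixes $w_i$. Thus $W\subset J_1$. A proper free factor containing $W$ would be a shortcut, so $J_1=F$. Then $K$ fixes every element of $F$, which proves (b).

**Step 6: Proof of (d).** Take $F'$ and $\psi$ from (T3). Give the vertex $vt$ the height $\psi(v)$, for $v\in F'$ and $t$ in a right transversal. Give an edge or strand the height of its starting vertex. Order the edges by height, breaking ties by the order on $F$ and then by label. This order is $F'$-invariant.

Chains over $\mathcal N$ are the functions with finitely many nonzero values above each height. Let $S$ be finite and contain no circuit. We claim that the kernel of $M$ over $\mathcal N$ restricts onto $\mathbb Q^S$.

Otherwise some nonzero $\theta$ supported on $S$ is orthogonal to that kernel. View $M$ as a matrix $\tilde M$ over $\mathbb QF'$. Let $\tilde\theta$ be the column that represents the $\mathbb QF'$-linear map
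$$\lambda\mapsto\sum_{v\in F'}\langle v^{-1}\lambda,\theta\rangle\,v.$$
Over $\mathcal N$, this map vanishes on the kernel of the surjection $\tilde M$. So $\tilde\theta$ lies in the column span of $\tilde M$.

The ring $\mathcal N$ embeds in the Malcev–Neumann ring of $F'$ for an order refining $\psi$. Appending $\tilde\theta$ to $\tilde M$ therefore does not raise the rank. By (T1), the same holds for the order that $F'$ inherits from $F$. Splitting elements of $D$ along the cosets of $F'$, we conclude that $\theta\perp\mathcal R$. Step 3 then gives a circuit inside $S$, a contradiction.

By (T3) and the claim, any edge $e$ can be written as $\lambda M$, with $\lambda$ a chain over $\mathcal N$ that vanishes on $S$. Let $\mu$ retain only those strands of $\lambda$ that cross an edge at least as high as $e$. There are finitely many, because heights vary by a bounded amount along a strand.

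The finite chain $e-\mu M$ is supported on edges lower than $e$. So the boundary of $e$ is a finite combination of boundaries of smaller edges and of strands outside $S$. The two ends of $e$ therefore lie in one component of the graph that these edges and strands form. ∎

## Appendix B: Proof of Proposition 2

**Step 1: Bounded certificates.** Select each strand in $\Sigma$ independently with probability $\varepsilon$. Remove from the selected set every fully selected circuit of size at most $q$, and call the result $\Omega^\circ$. Independently, choose uniformly one of the finitely many translates of the order in Proposition 1(d).

For a ball $B$ about $1$, call $e_j=(1\to a_j)$ *certified* if its ends are joined inside $B$ by smaller edges and strands outside $\Omega^\circ$. We claim that, for all large $B$,
$$\Pr[e_j\text{ is not certified}]\le C\varepsilon^q,\tag{6}$$
where neither $C$ nor the required radius depends on $\varepsilon$.

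For each finite circuit-free $S$, fix a path as in Proposition 1(d). Start with $S=\varnothing$. If the path for $S$ uses a strand of $\Omega^\circ$, add that strand to $S$ and repeat, stopping when $|S|=q$. The set $S$ stays circuit-free, because it lies in $\Omega^\circ$ and has size at most $q$.

Only finitely many sets and paths can arise. Let $B$ contain all these paths. If $e_j$ is not certified, then one of finitely many $q$-element sets is fully selected. This proves (6).

**Step 2: A local inequality.** Put $B^j=B\cap a_jB$. Let $h$ be a random increasing submodular function on the finite subsets of $F$, with $h(\varnothing)=0$. Suppose that the law of $(h,\Omega^\circ)$ is invariant under left translation, and that
$$h(\{u\})=1\ \text{ for all }u,\qquad h(\{u,uw_i\})=1\ \text{ for all }(u,i)\notin\Omega^\circ.$$
We claim that
$$\mathbb E\Big[\sum_jh(B^j)-h(B)\Big]\ge k-1-C\varepsilon^q.\tag{7}$$

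For a finite set $S$ of two-element subsets of $F$, let $V(S)$ be their union. Define
$$p(S)=\min\sum_l\big(h(V(S_l))-1\big),$$
where the minimum is over partitions of $S$ into nonempty parts $S_l$. This is the Dilworth truncation of a submodular function, so it is submodular (Schrijver, 2003, Chapter 48). It is also increasing.

Merging two parts that share a vertex does not increase the sum. Hence $p(S)=h(V(S))-1$ for connected $S$, and adding a pair whose ends are already connected does not change $p$. A single edge has $p\le1$, and a strand outside $\Omega^\circ$ has $p=0$.

Choose the order independently of $(h,\Omega^\circ)$. For an edge $e$ of a finite subtree $A$, let $\Delta_A(e)$ be the increase in $p$ when $e$ is added to the smaller edges of $A$. Then
$$h(A)-1=\sum_{e\subset A}\Delta_A(e),$$
and $\Delta_A(e)$ does not increase as $A$ grows. Moreover, $\Delta_B(e_j)\le1$, and $\Delta_B(e_j)=0$ if $e_j$ is certified.

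The ball $vB$ contains $e_j$ exactly when $v\in B^j$. Translating each edge to one of $e_1,\dots,e_k$ gives
$$\mathbb E[h(B)-1]=\sum_j\sum_{v\in B^j}\mathbb E\Delta_{vB}(e_j),$$
$$\sum_j\mathbb E[h(B^j)-1]=\sum_j\ \sum_{\{v,v'\}\text{ an edge of }B^j}\mathbb E\Delta_{vB\cap v'B}(e_j).$$

Match each edge of the tree $B^j$ with its end $v$ farther from $1$, and use $\Delta_{vB\cap v'B}\ge\Delta_{vB}$. Only $v=1$ is unmatched. So the first expression exceeds the second by at most $\sum_j\mathbb E\Delta_B(e_j)$. Now (6) gives (7).

**Step 3: Passing to entropies.** A *pin* is a tuple $(zg(u))_{u\in B}$, where $z$ is a fresh uniform state. Let $P$ consist of $t$ independent pins, with $t$ fixed. For another fresh uniform state $z$, define
$$h_{n,t}(A)=H\big((zg(u))_{u\in A}\mid O,P\big).$$
We claim that
$$\sum_jh_{n,t}(B^j)-h_{n,t}(B)\ge(k-1-C\varepsilon^q-o(1))\log n.\tag{8}$$

Let $\iota(A)$ be minus the logarithm of the conditional probability, given $(O,P)$, of the realized tuple $(zg(u))_{u\in A}$. Its expectation is $h_{n,t}(A)$, and it has the following properties.

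- It is increasing. It equals $\log n$ on singletons, and on pairs $\{u,uw_i\}$ whose entry $(zg(u),i)$ is visible.
- We have $\Pr[\iota(A)>|A|\log n+s]\le e^{-s}$, so $\iota(A)/\log n$ is uniformly integrable.
- The quantity $I=\iota(A)+\iota(A')-\iota(A\cup A')-\iota(A\cap A')$ is a conditional information density, so $\mathbb Ee^{-I}\le1$. Its negative part is therefore $o(\log n)$ in probability.
- Its joint law with the blank pattern around $z$ is translation invariant, since $zg(v)$ is again a fresh uniform state.

The blank pattern around $z$ converges in law to $\Omega^\circ$. Hence every subsequential limit in law of $\iota/\log n$, jointly with this pattern, satisfies the hypotheses of Step 2. Inequality (7) and uniform integrability prove (8).

**Step 4: Adding one state.** Choose independent uniform states $x_1,\dots,x_k$. Build $g^+\in S_{n+1}^k$ by inserting $n+1$ directly after $x_j$ in its cycle of $g(a_j)$, for each $j$. Then $g^+$ is uniform. Extend $\Omega$ to the new entries, and let $O^+$ be the resulting blanked table.

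Obtain pins $P^+$ for $g^+$ by independently replacing each old root by $n+1$ with probability $1/(n+1)$. Put
$$Z_j=(x_jg(u))_{u\in B^j},\qquad Z^+=((n+1)g^+(u))_{u\in B}.$$

By Proposition 1(a), each entry of $O$ depends only on the ball of some fixed radius $R_0$ about its state, together with $\Omega$ there. Take the radius $R$ of $B$ to be at least $R_0+2L$.

With probability $1-O(1/n)$, we have $P^+=P$ and the state $n+1$ is $R$-regular for $g^+$. On this event, $Z^+$ determines every $Z_j$. It also lists the boundedly many entries at which $O$ can differ from $O^+$, and determines their values under $g$. One more bit for each such entry says whether it is blank. Off this event, $O(\log n)$ bits describe all the missing data. Therefore
$$H(O,P,Z_1,\dots,Z_k)\le H(O^+,P^+,Z^+)+O(1).\tag{9}$$

Write $\mathcal H_n(t)=H(O,P)$, so that $\mathcal H_n(t+1)=\mathcal H_n(t)+h_{n,t}(B)$. By symmetry of the states, the entropy on the right of (9) is $\mathcal H_{n+1}(t+1)-\log(n+1)$.

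The $Z_j$ are parts of $k$ fresh pins. By data processing,
$$I(Z_j;Z_1,\dots,Z_{j-1}\mid O,P)\le h_{n,t}(B)-h_{n,t+k}(B).$$
The left side of (9) is thus at least
$$\mathcal H_n(t)+\sum_jh_{n,t}(B^j)-k\big(h_{n,t}(B)-h_{n,t+k}(B)\big).$$
Combining this with (8) gives
$$\mathcal H_{n+1}(t+1)-\mathcal H_n(t+1)\ge(k-C\varepsilon^q-o(1))\log n-k\big(h_{n,t}(B)-h_{n,t+k}(B)\big).$$

**Step 5: Summation.** Fix $\Theta$ and average over $0\le t<\Theta$. The last term telescopes, and its average is at most $k^2|B|\log n/\Theta$. Sum over $n$, and use $\mathcal H_n(t+1)\le H(O)+O(\log n)$. This gives
$$H(O)\ge\big(k-C\varepsilon^q-k^2|B|/\Theta-o(1)\big)\,n\log n.$$
Letting $\Theta\to\infty$ completes the proof. ∎
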